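\documentclass[12pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Span}{\operatorname{span}}

\title{Tight Complexity Bounds for Solving $Ax=b$\\ with Free Eigenvectors in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many matrix-vector products are needed to solve a symmetric $n\times n$ system $Ax=b$ with condition number $\kappa$ to relative error $\varepsilon$, when the algorithm knows the eigenvalues and may request $\alpha n$ eigenvectors for free. For $\kappa^{1-\alpha}\ge6$, $\varepsilon\le c/(1+\alpha\log\kappa)^2$ and large enough $n$, the worst-case answer is $\Theta(\kappa^{1-\alpha}\log(1/\varepsilon))$, with or without randomization. Thus, the known $\Omega(\kappa\log(1/\varepsilon))$ lower bound survives the disclosure of $O(n/\log\kappa)$ eigenvectors, and no more. For positive definite matrices, the answer depends on the arithmetic of $\alpha$. If $\alpha\in(0,1)$ is a fixed fraction with reduced denominator $q$, then for large $\kappa$, $\varepsilon\le c/\log^2\kappa$ and large enough $n$, it is $\Theta_\alpha\bigl(\kappa^{(1-\alpha)/2}(\log\kappa)^{1-\alpha-1/q}\log(1/\varepsilon)\bigr)$.
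\end{abstract}

\section{Introduction}

Consider a symmetric linear system
\[
Ax=b,\qquad A=UDU^\top,
\]
where $U$ is an $n\times n$ orthogonal matrix and $D$ is diagonal with condition number $\kappa$. \citet{DEM} proved that reaching relative error $\varepsilon$ takes $\Omega(\kappa\log(1/\varepsilon))$ products with $A$ in the worst case, and that randomization does not help. \citet{Shamir} gave a short proof, which also shows that the bound tolerates a good deal of side information: the algorithm may be told $D$, and may be shown $U^\top x$ for each query $x$. Since $D$ and $U$ together determine the solution, the remaining question is how much of $U$ can be given away.

A natural way to give away part of $U$ is to disclose some of its columns. This is the information used by \emph{deflation}, a standard way of accelerating Krylov methods, which solves the system directly along some known eigenvectors and iterates on the rest \citep{Nicolaides,SYEG,GGLN}. Deflation is usually analyzed through the condition number of the remaining spectrum. In the worst case, this analysis promises nothing. If more than $\alpha n$ eigenvalues sit at each of $1$ and $\kappa$, then no choice of $\alpha n$ eigenvectors lowers the condition number.

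In this note, we show that $\alpha n$ well-chosen eigenvectors nevertheless always reduce the cost to $O(\kappa^{1-\alpha}\log(1/\varepsilon))$ products. The eigenvalues to be removed may lie in the interior of the spectrum. Our main result is a matching lower bound, for randomized algorithms which choose their eigenvectors adaptively and use Shamir's stronger oracle. It assumes that $\kappa^{1-\alpha}\ge6$, that $\varepsilon\le c/(1+\alpha\log\kappa)^2$, and that the dimension is at least of order $T^2\log^2\kappa$, where $T$ is the number of queries. Under similar assumptions, we also treat positive definite matrices. There, the worst-case cost contains a power of $\log\kappa$ whose exponent is discontinuous at every rational $\alpha\in(0,1)$.

Our proofs owe several ideas to earlier work. The reduction from algorithms to polynomials extends Lemma~4 of \citet{Shamir}, which in turn builds on \citet{Chewi} and \citet{DEM}. Green's functions are a classical tool for analyzing Krylov methods \citep{DTT}, and \citet{CEMMU} recently combined them with Shamir's argument to get lower bounds for a prescribed spectral set. These lower bounds do not allow eigenvector requests. In our setting the \emph{algorithm} decides which part of the spectrum remains, so we need one spectrum all of whose large subsets are hard. For related estimates of Green's functions of real sets, see \citet{Andrievskii} and \citet{Schiefermayr}. Our upper bounds use polynomial changes of variable, as in \citet{Lebedev}, and convergence estimates for separated clusters of eigenvalues go back to \citet{Axelsson}.

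\section{Setup and Main Results}

Write $D=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$, and let $u_i=Ue_i$ be the $i$-th eigenvector. Following \citet{Shamir}, the algorithm is given $D$ and $b$, and makes $T$ adaptive queries $x_1,\ldots,x_T$ to the oracle
\begin{equation}\label{eq:oracle}
x\mapsto(Ax,U^\top x).
\end{equation}
Its output is the last query $x_T$. It may be randomized, and all other computation is exact and free. We call it an \emph{$\alpha$-algorithm} if it may also, at any point and at most $\alpha n$ times in total, name an index $i$ and receive $u_i$. These requests do not count as queries.

Given $n$, $\varepsilon$ and a set $\cS\subset\reals\setminus\{0\}$, let $\cT_\alpha(\cS)$ be the least $T$ with the following property: for every $D$ with diagonal entries in $\cS$, some $\alpha$-algorithm with $T$ queries satisfies
\[
\Prob\left(\norm{Ax_T-b}\le\varepsilon\norm b\right)\ge\frac23\qquad\text{for all }U\text{ and }b.
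\]
Up to scaling, symmetric matrices with condition number at most $\kappa$ correspond to
\[
\cS_\kappa:=[-\kappa,-1]\cup[1,\kappa],
\]
and positive definite ones to $[1,\kappa]$. Throughout, $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{thm:main}
Let $0\le\alpha<1$, $\kappa^{1-\alpha}\ge6$ and $0<\varepsilon\le1/2$, and set
\[
T_*:=\kappa^{1-\alpha}\log(1/\varepsilon).
\]
\begin{enumerate}
\item If $\varepsilon\le c/(1+\alpha\log\kappa)^2$ and $n\ge C(T_*\log\kappa)^2$, then $\cT_\alpha(\cS_\kappa)\ge T_*/100$.
\item For every $n$, we have $\cT_\alpha(\cS_\kappa)\le CT_*$.
\end{enumerate}
\end{theorem}

For $\alpha\le1/\log\kappa$, this gives the lower bound $\Omega(\kappa\log(1/\varepsilon))$ for all $\kappa$ above a constant and all $\varepsilon$ below a constant. That is the range of Shamir's theorem, now with $n/\log\kappa$ free eigenvectors, at the price of a $\log^2\kappa$ factor in the dimension. Once $\alpha\log\kappa\to\infty$, the same lower bound is false in every dimension.

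For the positive definite case, define
\[
\gamma(\alpha):=\begin{cases}1-\alpha-1/q&\text{if $\alpha$ is rational with reduced denominator $q$,}\\ 1-\alpha&\text{if $\alpha$ is irrational.}\end{cases}
\]

\begin{theorem}\label{thm:pd}
Let $0<\alpha<1$, $\kappa\ge3$ and $0<\varepsilon\le1/2$, and set
\[
T_*:=\kappa^{(1-\alpha)/2}(\log\kappa)^{\gamma(\alpha)}\log(1/\varepsilon).
\]
\begin{enumerate}
\item Suppose that $\varepsilon\le c/\log^2\kappa$ and $n\ge C(T_*\log\kappa)^2$. If $\alpha$ is rational, there is $c_\alpha>0$ such that $\cT_\alpha([1,\kappa])\ge c_\alpha T_*$ for all $\kappa\ge\kappa_0(\alpha)$. If $\alpha$ is irrational, then $\cT_\alpha([1,\kappa])\ge T_*/(\log\kappa)^\zeta$ for every $\zeta>0$ and all $\kappa\ge\kappa_0(\alpha,\zeta)$.
\item For every $n$, we have $\cT_\alpha([1,\kappa])\le CT_*$.
\end{enumerate}
\end{theorem}

For example, in this regime the complexity is of order $\kappa^{1/4}\log(1/\varepsilon)$ with half of the eigenvectors, and of order $(\kappa\log\kappa)^{1/3}\log(1/\varepsilon)$ with a third of them.

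Both upper bounds are attained by deterministic algorithms which ignore $U^\top x$ and choose their eigenvectors from $D$ alone. Both lower bounds use matrices with $n$ \emph{distinct} eigenvalues. Every invariant subspace is then spanned by columns of $U$, so the hardness does not come from an unhelpful choice of basis in an eigenspace.

Some dependence of the admissible $\varepsilon$ on $\alpha$ or $\kappa$ is unavoidable. If $\alpha>1-\varepsilon^2$ and $n$ is large, two queries suffice for every $\kappa$: learn $U^\top b$, and request the eigenvectors with the largest coefficients.

\textbf{Strongly convex quadratic optimization.} For $A\succ0$, let $f(x)=\frac12x^\top Ax-b^\top x$, with minimum value $f^*$. Given $b$, evaluating $f$ and $\nabla f$ at $x$ is equivalent to computing $Ax$, and $f(x)-f^*=\frac12\norm{A^{-1/2}(Ax-b)}^2$. Our proofs apply to this norm as well (see the comments after Lemmas~\ref{lem:transfer} and~\ref{lem:deflate}). Hence Thm.~\ref{thm:pd} also describes the number of first-order queries needed to reach $f(x)-f^*\le\varepsilon^2(f(0)-f^*)$, given the spectrum of the Hessian and $\alpha n$ eigenvectors of the algorithm's choice.

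\section{Proof of Thm.~\ref{thm:main}}

From now on, we write
\[
\Lambda:=\log\kappa,\qquad\beta:=1-\alpha,\qquad\ell(E):=\int_E\frac{dt}{|t|},
\]
and call $\ell(E)$ the \emph{logarithmic length} of $E$. The idea is that a polynomial which equals $1$ at the origin needs degree at least of order $e^{\ell(E)/2}$ to be small on $E$, whatever the shape of $E$. We draw the eigenvalues uniformly with respect to $\ell$ on $\cS_\kappa$, which has logarithmic length $2\Lambda$. The algorithm can discard an $\alpha$ fraction of them, which leaves length $2\beta\Lambda$ and forces degree of order $\kappa^\beta$.

\subsection{Step 1: Polynomials on Sets of Given Logarithmic Length}

Call $E\subset\reals\setminus\{0\}$ \emph{admissible} if it is a nonempty finite union of nondegenerate compact intervals. We use the following standard facts \citep[Chapters~3--5]{Ransford}. There are an atomless probability measure $\nu$ with support $E$ (the equilibrium measure) and a real constant $V$, such that the Green's function
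\begin{equation}\label{eq:green}
G_E(z)=\int\log|z-r|\,d\nu(r)+V
\end{equation}
is continuous on $\mathbb C$, vanishes on $E$, and is positive and harmonic off $E$. By the Bernstein--Walsh inequality, every polynomial $P$ with $P(0)=1$ and $|P|\le\tau$ on $E$ satisfies
\begin{equation}\label{eq:bw}
\log(1/\tau)\le G_E(0)\deg P.
\end{equation}

The next lemma uses a signed variant of the classical extremal function for the analytic capacity of a subset of the line \citep{Pommerenke}.

\begin{lemma}\label{lem:length}
Let $E$ be admissible, and define $h(z):=\frac14\int_E\frac{\operatorname{sign}(t)}{t-z}\,dt$. Then $G_E(z)\le-\log|\tanh h(z)|$ for all $z\notin E$. In particular,
\[
G_E(0)\le\frac{2}{e^{\ell(E)/2}-1}.
\]
\end{lemma}

\begin{proof}
The function $h$ is analytic off $E$, and
\[
|\operatorname{Im}h(z)|\le\frac14\int_E\frac{|\operatorname{Im}z|}{|t-z|^2}\,dt\le\frac\pi4.
\]
Hence $\tanh h$ is analytic off $E$, with modulus at most $1$. It is also $O(1/|z|)$ at infinity. Therefore $G_E+\log|\tanh h|$ is subharmonic off $E$, bounded above near infinity, and has upper limit at most $0$ at each point of $E$. By the maximum principle, it is nonpositive. Finally, $h(0)=\ell(E)/4$, and $\coth(\ell(E)/4)=1+2/(e^{\ell(E)/2}-1)$.
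\end{proof}

\subsection{Step 2: Each Eigenvector Removes One Coordinate}

We first extend Lemma~4 of \citet{Shamir} to eigenvector requests. The extension works because coordinate subspaces are invariant under $D$.

\begin{lemma}\label{lem:sim}
Fix $D$, a vector $w\in\reals^n$, and a deterministic $\alpha$-algorithm with $T$ queries. Let $U$ be Haar distributed, let $b=Uw$, and let $I$ be the set of requested indices. Then $U$ can be coupled with mutually independent standard Gaussian vectors $g_1,\ldots,g_T\in\reals^n$ so that, almost surely,
\[
U^\top(b-Ax_T)\in P(D)w+\sum_{k=1}^TP_k(D)g_k+\Span\{e_i:i\in I\}
\]
for some random real polynomials $P,P_1,\ldots,P_T$ of degree at most $T$, with $P(0)=1$.
\end{lemma}

\begin{proof}
The interaction consists of \emph{forward steps}, which reveal $Uv$ for a vector $v$ determined by the past, and \emph{backward steps}, which reveal $U^\top x$ for a vector $x$ determined by the past. Receiving $b$ is a forward step at $w$, and requesting $u_i$ is a forward step at $e_i$. The $k$-th query to the oracle \eqref{eq:oracle} is a backward step which reveals $v_k:=U^\top x_k$, followed by a forward step at $Dv_k$.

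Let $\cL$ be the span of the vectors $v$ and $U^\top x$ in the steps taken so far. Given these steps, $U$ is known on $\cL$, and its restriction to $\cL^\perp$ is a uniformly random isometry onto $(U\cL)^\perp$. This follows by induction on the steps: conditioning a uniformly random isometry on the image or preimage of one fixed vector leaves it uniformly random on the orthogonal complement \citep[Lemma~3]{Shamir}.

Consider the $k$-th backward step, and let $x_\perp$ be the component of $x_k$ orthogonal to $U\cL$. If $x_\perp=0$, then $v_k\in\cL$. Otherwise, $v_k$ is a known vector of $\cL$ plus $\norm{x_\perp}$ times a uniformly random unit vector of $\cL^\perp$. We may therefore generate the interaction one step at a time, taking this unit vector to be the normalized projection of a fresh Gaussian $g_k$ onto $\cL^\perp$. We use independent randomness for the forward steps, and to complete $U$ at the end. This gives $U$ and the interaction their correct joint law, and ensures that $v_k\in\cL+\Span\{g_k\}$.

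Now define
\[
\cW_k:=\Span\{e_i:i\in I\}+\Span\{D^jw,\,D^jg_1,\ldots,D^jg_T:0\le j\le k\},
\]
so that $D\cW_{k-1}\subseteq\cW_k$. The vectors $w$ and $e_i$, $i\in I$, lie in $\cW_0$. If $\cL\subseteq\cW_{k-1}$ just before the $k$-th query, then $v_k\in\cW_{k-1}$ and $Dv_k\in\cW_k$, so $\cL\subseteq\cW_k$ just before the next one. By induction, $v_T\in\cW_{T-1}$. The lemma follows, since $U^\top(b-Ax_T)=w-Dv_T$.
\end{proof}

Shamir eliminates the terms $P_k(D)g_k$ by projecting inside large eigenspaces. We want distinct eigenvalues, and we need to handle a set $I$ which depends on the $g_k$. We get both from a uniform law of large numbers, which shows that the residual has more large coordinates than the algorithm can remove.

\begin{lemma}\label{lem:transfer}
Let $\mu$ be an atomless probability measure on a compact set $\cS\subset\reals\setminus\{0\}$. Let $Q$ be a real polynomial, $T\ge1$ an integer, and $\tau,\eta>0$. Suppose that
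\begin{equation}\label{eq:hyp}
\mu\{t:|P(t)Q(t)|>\tau\}\ge\alpha+\eta
\end{equation}
for every real polynomial $P$ of degree at most $T$ with $P(0)=1$. If $n\ge CT^2/\eta^2$, then there are a matrix $D$ with distinct diagonal entries in $\cS$ and a vector $w\neq0$ with the following property. For Haar distributed $U$ and $b=Uw$, every $\alpha$-algorithm with at most $T$ queries has, with probability at least $0.8$, an output $x$ with
\begin{equation}\label{eq:ratio}
\frac{\norm{Ax-b}}{\norm b}\ge\frac{\tau\,\eta^{3/2}}{13\,(\alpha+\eta)\,\norm Q_{L^2(\mu)}}.
\end{equation}
In particular, $\cT_\alpha(\cS)>T$ whenever the right-hand side exceeds $\varepsilon$.
\end{lemma}

\begin{proof}
Draw $\lambda_1,\ldots,\lambda_n$ from $\mu$ and standard Gaussian vectors $g_0,\ldots,g_T$, all independently, and set $w=Q(D)g_0$. The vectors
\[
X_i:=\bigl(\lambda_i^jQ(\lambda_i)g_{0,i},\ \lambda_i^jg_{1,i},\ \ldots,\ \lambda_i^jg_{T,i}\bigr)_{0\le j\le T}\in\reals^{(T+1)^2},\qquad i=1,\ldots,n,
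\]
are i.i.d. For polynomials $P,P_1,\ldots,P_T$ of degree at most $T$ with $P(0)=1$, the $i$-th coordinate of
\begin{equation}\label{eq:vec}
P(D)w+\sum_{k=1}^TP_k(D)g_k
\end{equation}
equals $\langle a,X_i\rangle$, where $a$ lists the coefficients of the polynomials.

Fix such an $a$, and let $\delta:=\eta/(2(\alpha+\eta))$. Conditioned on $\lambda_i$, the variable $\langle a,X_i\rangle$ is Gaussian, with standard deviation at least $|P(\lambda_i)Q(\lambda_i)|$. When this exceeds $\tau$, the variable lies in $[-\delta\tau,\delta\tau]$ with probability at most $\delta$. By \eqref{eq:hyp},
\[
\Prob\left(|\langle a,X_i\rangle|>\delta\tau\right)\ge(1-\delta)(\alpha+\eta)=\alpha+\eta/2.
\]

For a class of sets with VC dimension $d$, and $n$ i.i.d.\ samples, the expected largest deviation between empirical frequencies and probabilities is $O(\sqrt{d/n})$ \citep[Theorem~8.3.23]{Vershynin}. Halfspaces in $\reals^{(T+1)^2}$ have VC dimension $(T+1)^2+1$. So for $n\ge CT^2/\eta^2$, with probability at least $0.9$ the deviation is at most $\eta/8$ for all halfspaces. The set $\{X:|\langle a,X\rangle|>\delta\tau\}$ is a disjoint union of two halfspaces. Applying also Markov's inequality to $\norm w^2$, we find that with probability at least $0.8$, both of the following hold:
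\begin{enumerate}
\item \emph{Every} vector of the form \eqref{eq:vec} has at least $(\alpha+\eta/4)n$ coordinates of magnitude above $\delta\tau$.
\item $\norm w^2\le10\,n\,\norm Q_{L^2(\mu)}^2$.
\end{enumerate}
The $\lambda_i$ are almost surely distinct. By Fubini's theorem, we can fix $D$ with distinct entries, and $g_0$, so that this event has probability at least $0.8$ over $g_1,\ldots,g_T$. Since $w$ itself has the form \eqref{eq:vec}, it is nonzero.

Now take any $\alpha$-algorithm. By repeating its last query, we may assume that it makes exactly $T$ queries. Fix its internal randomness and apply Lemma~\ref{lem:sim}. Outside $I$, the vector $U^\top(b-Ax_T)$ agrees with a vector of the form \eqref{eq:vec}. Since $|I|\le\alpha n$, on the above event we have $\norm{Ax_T-b}^2\ge\delta^2\tau^2\eta n/4$. Dividing by $\norm b^2=\norm w^2$ gives \eqref{eq:ratio}, because $160<13^2$. Finally, average over the internal randomness. The last claim holds because, for some fixed $U$, \eqref{eq:ratio} must then hold with probability at least $0.8$.
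\end{proof}

If $\cS\subset(0,\infty)$, the lemma also holds with both the residual and $b$ measured in the norm $\norm{A^{-1/2}\,\cdot\,}$. To see this, take $w=D^{1/2}Q(D)g_0$, multiply \eqref{eq:vec} by $D^{-1/2}$, and replace $g_{k,i}$ by $\lambda_i^{-1/2}g_{k,i}$ in $X_i$ for $k\ge1$.

\subsection{Step 3: Construction and Proof of the Lower Bound}

We apply Lemma~\ref{lem:transfer} on $\cS_\kappa$, with
\[
\mu:=\frac{\ell}{2\Lambda},\qquad\eta:=\frac1\Lambda,\qquad\tau:=\varepsilon^{1/4},\qquad T:=\lfloor T_*/100\rfloor.
\]
Let $K:=\kappa^\beta\ge6$, and let $d$ be the odd integer in $[K,K+2)$. Define $Q$ by
\[
Q(\kappa\sin\varphi)=\frac{\sin(d\varphi)}{d\sin\varphi}.
\]
This is a polynomial of degree $d-1\le2K$, with $Q(0)=1$ and $|Q(t)|\le\min\{1,\kappa^\alpha/|t|\}$ on $\cS_\kappa$. Its role is to concentrate $b$ on the eigenvalues of magnitude $O(\kappa^\alpha)$, which gives
\[
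\norm Q_{L^2(\mu)}^2\le\frac{\alpha\Lambda+1/2}{\Lambda}\le\alpha+\eta.
\]

Suppose that \eqref{eq:hyp} fails for some $P$. Let $E$ be the set $\{t\in\cS_\kappa:|P(t)Q(t)|\le\tau\}$, with its isolated points removed. Then $\ell(E)>2\Lambda(\beta-\eta)=2\log K-2>0$, and $E$ is admissible. By Lemma~\ref{lem:length},
\[
G_E(0)\le\frac2{K/e-1}\le\frac{11}K.
\]
Applying \eqref{eq:bw} to $PQ$, we get
\[
\frac14\log(1/\varepsilon)\le\frac{11(T+2K)}K\le0.11\log(1/\varepsilon)+22,
\]
which is false for $\varepsilon\le c$ and $c$ small enough. Hence \eqref{eq:hyp} holds.

For such $c$ we also have $T\ge1$, and the assumption on $n$ gives $n\ge CT^2/\eta^2$. Since $(1+\alpha\Lambda)^2\le c/\varepsilon$, the right-hand side of \eqref{eq:ratio} is at least
\[
\frac\tau{13}\left(\frac\eta{\alpha+\eta}\right)^{3/2}=\frac{\varepsilon^{1/4}}{13(1+\alpha\Lambda)^{3/2}}\ge\frac{\varepsilon}{13c^{3/4}}>\varepsilon.
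\]
This proves the first part of Thm.~\ref{thm:main}.

\subsection{Step 4: A Matching Algorithm}

For a compact set $E\subset\reals\setminus\{0\}$, let $N(E)$ be the least degree of a real polynomial $P$ with $P(0)=1$ and $|P|\le1/2$ on $E$. By composition, for any real polynomial $R$,
\begin{equation}\label{eq:comp}
R(0)=0\ \text{ and }\ R(E)\subseteq E'\quad\Longrightarrow\quad N(E)\le N(E')\deg R.
\end{equation}
The following lemma is the usual deflation procedure.

\begin{lemma}\label{lem:deflate}
If $\lambda_i\in E$ for at least $\beta n$ indices $i$, then a deterministic $\alpha$-algorithm reaches relative error $\varepsilon$ with $N(E)\lceil\log_2(1/\varepsilon)\rceil$ queries.
\end{lemma}

\begin{proof}
Request $u_i$ for all $i\in I:=\{i:\lambda_i\notin E\}$, and let $b':=b-\sum_{i\in I}(u_i^\top b)u_i$. Let $P$ attain $N(E)$, let $k:=\lceil\log_2(1/\varepsilon)\rceil$, and write $P(t)^k=1-tR(t)$. Output
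\[
x=R(A)b'+\sum_{i\in I}\lambda_i^{-1}(u_i^\top b)u_i.
\]
This takes $kN(E)-1$ products, and one more query for the output. The residual $b-Ax=P(A)^kb'$ has norm at most $2^{-k}\norm b$.
\end{proof}

Every coordinate of $b$ in the eigenbasis shrinks by a factor of at least $2^k$, so the lemma holds in the norm $\norm{A^{-1/2}\,\cdot\,}$ too.

It remains to choose $E$. Glue the two intervals of $\cS_\kappa$ by identifying $1$ with $-1$ and $\kappa$ with $-\kappa$. With lengths measured by $\ell$, this gives a circle of circumference $2\Lambda$. On the arcs of this circle, the degree bound from Step~1 is attained up to a constant factor.

\begin{lemma}\label{lem:arc}
If $E\subseteq\cS_\kappa$ corresponds to a closed arc of the circle, then $N(E)\le Ce^{\ell(E)/2}$.
\end{lemma}

\begin{proof}
We first show that for all $r,s\ge1$,
\begin{equation}\label{eq:fejer}
N([-s,-1]\cup[1,r])\le13\sqrt{rs}.
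\end{equation}
Write $t=\frac{r-s}2+\frac{r+s}2\cos\varphi$ with $\varphi\in[0,\pi]$, and let $\varphi_0$ correspond to $t=0$. For $|t|\le1$, we have $|dt/d\varphi|=\sqrt{(r-t)(t+s)}\le2\sqrt{rs}$. So when $|t|\ge1$, we have $|\varphi-\varphi_0|\ge1/(2\sqrt{rs})$, and $\varphi+\varphi_0$ is at least as far from $2\pi\mathbb Z$. Let $d:=\lceil4\pi\sqrt{rs}\rceil$, and consider the normalized Fej\'er kernel
\[
F(\varphi):=\left(\frac{\sin(d\varphi/2)}{d\sin(\varphi/2)}\right)^2\le\frac{\pi^2}{d^2\operatorname{dist}(\varphi,2\pi\mathbb Z)^2}.
\]
The function $F(\varphi-\varphi_0)+F(\varphi+\varphi_0)$ is even in $\varphi$, so it is a polynomial in $t$ of degree at most $d-1$. It is at least $1$ at $t=0$, and lies between $0$ and $8\pi^2rs/d^2\le1/2$ on $[-s,-1]\cup[1,r]$. Dividing by its value at $t=0$ proves \eqref{eq:fejer}.

Up to reflection, an arc has one of four forms, according to which glued points it contains. In each case, we combine \eqref{eq:comp} with \eqref{eq:fejer}.
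\begin{itemize}
\item $E=[r,s]\subseteq[1,\kappa]$, so $e^{\ell(E)/2}=\sqrt{s/r}$. The map $R(t)=t/r$ sends $E$ to $[1,s/r]$.
\item $E=[-s,-1]\cup[1,r]$, so $e^{\ell(E)/2}=\sqrt{rs}$. This is \eqref{eq:fejer} itself.
\item $E=[-\kappa,-s]\cup[r,\kappa]$, so $e^{\ell(E)/2}=\kappa/\sqrt{rs}$. The map $R(t)=1+(t-r)(t+s)/(rs)$ sends $E$ into $[1,3\kappa^2/(rs)]$.
\item $E=[-\kappa,-1]\cup[1,r]\cup[s,\kappa]$ with $r\le s$, so $e^{\ell(E)/2}=\kappa\sqrt{r/s}$. If $s<4r$, use $N(\cS_\kappa)\le13\kappa$. Otherwise, the map $R(t)=2t(1-2t/s)$ sends $[1,r]$ into $[1,2r]$, and the other two intervals into $[-6\kappa^2/s,-1]$.\qedhere
\end{itemize}
\end{proof}

A uniformly random arc of length $2\beta\Lambda$ contains each $\lambda_i$ with probability $\beta$. Hence some such arc contains at least $\beta n$ eigenvalues. Lemmas~\ref{lem:deflate} and~\ref{lem:arc} now give the second part of Thm.~\ref{thm:main}.

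\section{Proof of Thm.~\ref{thm:pd}}

We can also glue $[1,\kappa]$ into a circle, by identifying $1$ with $\kappa$. However, an arc through the glued point is now a set with a long gap, and such a gap costs a factor of order $\Lambda$. The exponent $\gamma(\alpha)$ will be the fraction of arcs which have a gap, in a suitable even covering of the circle by arcs of length $\beta\Lambda$.

\subsection{Step 1: Every Gap Costs a Logarithm}

We need a refinement of Lemma~\ref{lem:length}. It must apply even when a gap is broken into many pieces, since we have no control over the set on which a polynomial is small.

\begin{lemma}\label{lem:gap}
Let $E\subset(0,\infty)$ be admissible with $\ell(E)\ge1$. Let $j\ge0$, $H>0$ and $0<\delta\le1$. If $j\ge1$, suppose that there are intervals $J_0,\ldots,J_{2j}\subset(0,\infty)$ of logarithmic length $H$, with disjoint interiors and ordered from left to right, such that
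\[
\ell(J_i\cap E)\ge\delta H\ \text{ for even }i,\qquad\ell(J_i\setminus E)\ge\delta H\ \text{ for odd }i.
\]
Then
\[
G_E(0)\le7e^{-\ell(E)/2}\left(\frac{12}{\delta^2H}\right)^j.
\]
\end{lemma}

\begin{proof}
Write $G=G_E$, let $\nu$ and $V$ be as in \eqref{eq:green}, and set $\theta(t):=\pi\nu((-\infty,t))$. We start from the standard exponential representation of the complex Green's function
\[
\Phi(z):=\int\log(r-z)\,d\nu(r)+V.
\]
With the principal logarithm, $\Phi$ is analytic off $[\min E,\infty)$, and equals $G$ on $(-\infty,\min E)$. In the upper half-plane, $\operatorname{Re}\Phi=G>0$. As $z$ tends to a real point $t$ from above, $\Phi(z)$ tends to $G(t)-\mathrm i\,\theta(t)$, which is nonzero unless $t=\min E$. Thus $-\arg\Phi$ is a bounded harmonic function in the upper half-plane, with boundary values $\pi\xi(t)$, where
\[
\xi(t):=\frac12\ \text{ on }E,\qquad\xi(t):=\frac1\pi\arctan\frac{\theta(t)}{G(t)}\in\left[0,\frac12\right)\ \text{ off }E.
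\]
It is therefore the Poisson integral of $\pi\xi$. Noting that $\xi=0$ to the left of $E$, we get
\[
\log\Phi(0)-\log\Phi(z)=\int_0^\infty\left(\frac1{t-z}-\frac1t\right)\xi(t)\,dt,
\]
since both sides are analytic, have the same imaginary part, and vanish at $z=0$. Taking $z=-Y$ with $Y>0$ gives
\[
\log\frac{G(-Y)}{G(0)}=\int_0^\infty\left(\frac1t-\frac1{t+Y}\right)\xi(t)\,dt\ge\int_0^Y\xi(t)\frac{dt}t-\frac{\log2}2.
\]
Let $Y$ be the largest number with $\ell(E\cap[Y,\infty))=1$. In Lemma~\ref{lem:length}, we then have $h(-Y)\ge1/8$, so $G(-Y)\le\log\coth(1/8)<3$. The set $E$ contributes $(\ell(E)-1)/2$ to the last integral. Since $3\sqrt{2e}<7$,
\begin{equation}\label{eq:gapint}
G(0)\le7e^{-\ell(E)/2}\exp\left(-\int_{(0,Y)\setminus E}\xi(t)\frac{dt}t\right).
\end{equation}
This proves the lemma if $j=0$ or $\delta H<1$. Assume from now on that $j\ge1$ and $\delta H\ge1$. Then $H\ge1$, and $J_0,\ldots,J_{2j-1}$ lie to the left of $Y$.

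Next, we bound $G$ in the gaps. Let $t\notin E$, and let $s\in E$ with $s<t$. We have $|t-r|\le|s-r|$ for $r\ge t$, and $|t-r|\le t$ for $0<r<t$. Since $G(s)=0$,
\[
G(t)=\int\log\frac{|t-r|}{|s-r|}\,d\nu(r)\le\int_{r<t}\left(\log\frac ts+\log_+\frac1{|1-r/s|}\right)d\nu(r),
\]
where $\log_+=\max\{\log,0\}$. For every $r>0$,
\[
\int_0^\infty\log_+\frac1{|1-r/s|}\,\frac{ds}s=\int_0^2\log\frac1{|1-v|}\,\frac{dv}v=\frac{\pi^2}4<3.
\]
Averaging over $s$ with respect to $\ell$, on any set $E'\subseteq E\cap(0,t)$ of positive length, we get
\begin{equation}\label{eq:Gbound}
\frac{\pi G(t)}{\theta(t)}\le\sup_{s\in E'}\log\frac ts+\frac3{\ell(E')}.
\end{equation}

Fix an even $i<2j$. Split $J_i$ into $\lceil H\rceil\le2H$ intervals of logarithmic length at most $1$. One of them, say $[a,a']$, satisfies $\ell(E\cap[a,a'])\ge\delta/2$. Let $m(t):=\ell([a,t]\setminus E)$, and consider any $t\notin E$ between $a'$ and the right endpoint of $J_{i+1}$. Take $E'$ to be the rightmost part of $E\cap[a,t]$ with
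\[
\ell(E')=\min\{1,\ell(E\cap[a,t])\}\ge\delta/2.
\]
Then $\log(t/s)\le1+m(t)$ for all $s\in E'$. By \eqref{eq:Gbound} and the inequality $\arctan v\ge v/(1+v)$,
\[
\xi(t)\ge\frac1{\pi+\pi G(t)/\theta(t)}\ge\frac1{\pi+1+m(t)+6/\delta}\ge\frac1{m(t)+11/\delta}.
\]
As $t$ runs from $a'$ to the right endpoint of $J_{i+1}$, the function $m$ grows from at most $1$ to at least $\delta H$, with $dm=dt/t$ off $E$ and $dm=0$ on $E$. So this range contributes at least
\[
\int_1^{\delta H}\frac{dm}{m+11/\delta}\ge\log\frac{\delta^2H}{12}
\]
to the integral in \eqref{eq:gapint}. The ranges for $i=0,2,\ldots,2j-2$ have disjoint interiors, and the lemma follows.
\end{proof}

\subsection{Step 2: Construction and Proof of the Lower Bound}

If the eigenvalues are uniform with respect to $\ell$, the algorithm can keep a single interval and pay for no gaps. We will tilt the distribution slightly, so that a set with few gaps must be a little longer in order to contain a $\beta$ fraction of the eigenvalues. The next lemma provides the tilt. For $y\in\{0,1\}^q$, let $j(y)$ be the number of maximal runs of zeros in $y$ which have a one on both sides.

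\begin{lemma}\label{lem:tilt}
Let $1\le p<q$ be coprime integers. There are $\Delta_1,\ldots,\Delta_q\in[-1,1]$ with sum $1$, such that for all $y\in\{0,1\}^q$,
\[
\sum_iy_i\Delta_i\le j(y)+\frac1q+\mathbf 1\Bigl\{\sum_iy_i\neq p\Bigr\}.
\]
\end{lemma}

\begin{proof}
Choose an integer $p'$ with $pp'\equiv1\pmod q$. For $0\le i<q$, let $\psi_i$ be the fractional part of $ip'/q$, and let $\psi_q:=1$. Set $\Delta_i:=\psi_i-\psi_{i-1}$. The sum of $\Delta_i$ over any run of consecutive indices is at most $1$, and $y$ has at most $j(y)+1$ maximal runs of ones. Hence $\sum_iy_i\Delta_i\le j(y)+1$. Moreover, each $\Delta_i$ equals $p'/q$ modulo $1$. If $\sum_iy_i=p$, then $\sum_iy_i\Delta_i$ equals $1/q$ modulo $1$, so it is at most $j(y)+1/q$.
\end{proof}

Fix coprime integers $1\le p<q$, and let
\[
\gamma':=\beta-\frac1q-|q\beta-p|\le\gamma(\alpha).
\]
Under the assumptions of the theorem on $\varepsilon$ and $n$, we will show that for some $c_q\in(0,1]$, and all $\kappa$ large enough in terms of $\alpha$ and $q$,
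\begin{equation}\label{eq:goal}
\cT_\alpha([1,\kappa])>T:=\left\lfloor c_q\,\kappa^{\beta/2}\Lambda^{\gamma'}\log(1/\varepsilon)\right\rfloor.
\end{equation}
This implies the first part of Thm.~\ref{thm:pd}. For rational $\alpha$, take $p/q=\beta$, so that $\gamma'=\gamma(\alpha)$. For irrational $\alpha$, Dirichlet's approximation theorem gives such pairs with $|q\beta-p|\le1/q$ and $q$ arbitrarily large, so that $\gamma'\ge\gamma(\alpha)-2/q$.

Divide $[1,\kappa]$ into the blocks $B_i:=[\kappa^{(i-1)/q},\kappa^{i/q}]$, $1\le i\le q$, each of logarithmic length $H:=\Lambda/q$. Let $\mu$ be proportional to $\ell$ on each block, with
\[
\mu(B_i):=\frac{H+2\Delta_i\log\Lambda}{\Lambda+2\log\Lambda}.
\]
For large $\kappa$, this is a probability measure. We apply Lemma~\ref{lem:transfer} with $Q=1$, $\eta=1/\Lambda$ and $\tau=\varepsilon^{1/4}$, assuming that $\kappa$ is large enough for $\eta<\beta$ and $T\ge1$.

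Suppose that \eqref{eq:hyp} fails for some $P$. Then $|P|\le\tau$ on an admissible set $E\subseteq[1,\kappa]$, which we may shrink so that $\mu(E)=\beta-1/\Lambda$. Let $f_i:=\ell(E\cap B_i)/H$ and $F_i:=f_1+\cdots+f_i$, with $F_0=0$. By the definition of $\mu$,
\begin{equation}\label{eq:mass}
\ell(E)+2\log\Lambda\sum_if_i\Delta_i=\beta\Lambda+2\beta\log\Lambda+O(1).
\end{equation}
In particular, $F_q=\ell(E)/H=q\beta+O_q(\Lambda^{-1}\log\Lambda)$, and $\ell(E)\ge1$ for large $\kappa$.

We round $(f_i)$ to a binary vector by systematic sampling. Let $\omega$ be uniform on $[0,1)$, and set
\[
y_i:=\lfloor F_i+\omega\rfloor-\lfloor F_{i-1}+\omega\rfloor\in\{0,1\}.
\]
Then $\Ex y_i=f_i$, and $\sum_iy_i=\lfloor F_q+\omega\rfloor$ differs from $p$ with probability at most $|F_q-p|$. Taking expectations in Lemma~\ref{lem:tilt} gives
\begin{equation}\label{eq:round}
\sum_if_i\Delta_i\le\Ex j(y)+\frac1q+|q\beta-p|+O_q(\Lambda^{-1}\log\Lambda).
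\end{equation}

Every gap of $y$ gives a gap of $E$ in the sense of Lemma~\ref{lem:gap}. Indeed, suppose that a value $y$ has probability $\delta_y>0$. Then $f_i\ge\delta_y$ wherever $y_i=1$, and $1-f_i\ge\delta_y$ wherever $y_i=0$. Choose one block from each maximal run of ones, and one from each run of zeros between them. With these blocks, Lemma~\ref{lem:gap} yields
\[
\log G_E(0)\le\log7-\frac{\ell(E)}2-j(y)\log\Lambda+j(y)\log\frac{12q}{\delta_y^2}.
\]
Now take the expectation over $y$. The last term contributes $O_q(1)$, since $j(y)\le q$ and $\sum_y\delta_y\log(1/\delta_y)\le q\log2$. Using \eqref{eq:mass} and then \eqref{eq:round},
\begin{align*}
\log G_E(0)&\le-\frac{\beta\Lambda}2+\Bigl(\sum_if_i\Delta_i-\Ex j(y)-\beta\Bigr)\log\Lambda+O_q(1)\\
&\le-\frac{\beta\Lambda}2-\gamma'\log\Lambda+O_q(1).
\end{align*}
For small enough $c_q$, this gives $T\,G_E(0)<\frac14\log(1/\varepsilon)$, contradicting \eqref{eq:bw}.

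Hence \eqref{eq:hyp} holds. Since $T\le T_*$, we have $n\ge CT^2/\eta^2$. Since $\Lambda^2\le c/\varepsilon$, the right-hand side of \eqref{eq:ratio} is at least $\varepsilon^{1/4}/(13\Lambda^{3/2})>\varepsilon$. This proves \eqref{eq:goal}.

\subsection{Step 3: A Matching Algorithm}

By Lemma~\ref{lem:arc}, an interval $E\subseteq[1,\kappa]$ has $N(E)\le Ce^{\ell(E)/2}$. One gap costs at most another factor of order $\Lambda$.

\begin{lemma}\label{lem:twoint}
If $\kappa\ge3$ and $E=[1,r]\cup[s,\kappa]$ with $1\le r\le s\le\kappa$, then $N(E)\le C\Lambda e^{\ell(E)/2}$.
\end{lemma}

\begin{proof}
Let $P$ be the degree-$d$ Chebyshev polynomial of the interval $[s,2\kappa]$, normalized by $P(0)=1$. On that interval, it satisfies the standard bound $|P|\le2\exp(-2d\sqrt{s/(2\kappa)})$. So some $d\le C\Lambda\sqrt{\kappa/s}$ gives $|P|\le1/\kappa$ on $[s,\kappa]$. All zeros of $P$ lie in $[s,2\kappa]$, so $0\le P\le1$ on $[0,s]$.

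Define $R(t):=2+(t-2)P(t)$, which vanishes at $0$. For $t\in[1,r]$, the value $R(t)$ is a convex combination of $t$ and $2$. For $t\in[s,\kappa]$, it lies in $[1,3]$. Thus $R(E)\subseteq[1,3r]$. By \eqref{eq:comp} and \eqref{eq:fejer}, $N(E)\le13(d+1)\sqrt{3r}$, and the lemma follows since $e^{\ell(E)/2}=\sqrt{r\kappa/s}$.
\end{proof}

Order the eigenvalues so that $\lambda_1\le\cdots\le\lambda_n$. Define a nondecreasing function $L$ on $\reals$ by
\[
L(0):=0,\qquad L(v):=\log\lambda_{\lceil vn\rceil}\ \text{ for }0<v<1,\qquad L(v+1):=L(v)+\Lambda.
\]
For $v\in[0,1)$, let
\[
E_v:=\begin{cases}[e^{L(v)},e^{L(v+\beta)}]&\text{if }v+\beta\le1,\\[2pt] [1,e^{L(v+\beta-1)}]\cup[e^{L(v)},\kappa]&\text{if }v+\beta>1.\end{cases}
\]
In both cases, $\ell(E_v)=L(v+\beta)-L(v)$. The set of $v'\in(0,1)$ with $\lambda_{\lceil v'n\rceil}\in E_v$ has measure at least $\beta$, so $E_v$ contains at least $\beta n$ eigenvalues.

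Draw $v$ uniformly from $\{0,1/q,\ldots,(q-1)/q\}$ if $\beta=p/q$ in lowest terms, and uniformly from $[0,1)$ if $\beta$ is irrational. The probability that $v+\beta>1$ is $(p-1)/q$ in the first case and $\beta$ in the second, so it equals $\gamma(\alpha)$ in both. The law of $v$ is invariant under adding $\beta$ modulo $1$, and $L(v)-\Lambda v$ has period $1$. Therefore $\Ex\,\ell(E_v)=\beta\Lambda$. By Lemmas~\ref{lem:arc} and~\ref{lem:twoint},
\[
\Ex\log N(E_v)\le\log C+\frac{\beta\Lambda}2+\gamma(\alpha)\log\Lambda.
\]
Hence some $v$ satisfies $N(E_v)\le C\kappa^{\beta/2}\Lambda^{\gamma(\alpha)}$. Applying Lemma~\ref{lem:deflate} to this set completes the proof of Thm.~\ref{thm:pd}.

\end{document}
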